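# AN LQP METHOD FOR LIPSCHITZ PSEUDOMONOTONE COMPLEMENTARITY PROBLEMS WITH RESIDUAL $O(\|x^0-x^*\|_1/k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We combine the logarithmic-quadratic proximal predictor with a barrier corrector. If the mapping is continuous and has a Minty solution $x^*$, as in every solvable continuous pseudomonotone problem, the iterates approach the solution set. If the mapping is also Lipschitz in the Euclidean norm with constant $L\ge1$, then after $O(1+\log L)$ iterations the natural residual is $O(L\|x^0-x^*\|_p\,k^{-1/p})$ for all $p\in[1,2]$ at once, with a constant independent of the dimension. The method knows neither $L$ nor the distance to $x^*$. In terms of the $\ell_1$ distance, and apart from the initial iterations, its worst-case number of evaluations is optimal among deterministic methods, up to a constant under the Minty condition and up to a logarithm for pseudomonotone mappings. For monotone Lipschitz mappings, a restarted version that is given $L$, $\varepsilon$ and $R\ge\|x^0-x^*\|_1$ reaches residual $\varepsilon$ with $(LR/\varepsilon)^{2/3}$ evaluations, up to logarithms.

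**Keywords.** Nonlinear complementarity problems; Pseudomonotone operators; Interior proximal methods; Evaluation complexity.

## 1. INTRODUCTION

Given a continuous mapping $F:\mathbb R^n_+\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.\tag{1.1}$$

We write $\Omega^*$ for its solution set and measure accuracy by the natural residual $r(x)=\|\min\{x,F(x)\}\|$. Our standing assumption is that there is a *Minty solution*, that is, a point $x^*\ge0$ with

$$\langle F(x),x-x^*\rangle\ge0\qquad\forall x\ge0.\tag{1.2}$$

The logarithmic-quadratic proximal (LQP) method of Auslender, Teboulle and Ben-Tiba [2] turns each proximal subproblem into a system of equations in the open orthant. He, Liao and Yuan [8] and Bnouhachem [3] developed prediction-correction versions. In the method of Bnouhachem and Qin [4], the predictor $\tilde y>0$ at a point $y>0$ solves

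$$\beta F(y)+\tilde y-y+\mu Y\log\frac{\tilde y}{y}=0,\qquad Y=\operatorname{diag}(y),\quad 0<\mu<1,\tag{1.3}$$

and the corrector is a relaxed projection with an enlarged step. Their main result [4, Theorem 3.2] states that, for pseudomonotone Lipschitz $F$ with $\Omega^*\ne\emptyset$,

$$\lim_{k\to\infty}\operatorname{dist}(x^k,\Omega^*)=0.\tag{1.4}$$

It gives no rate.

Rates are known for other methods. Under (1.2), with Lipschitz constant $L\ge1$, the extragradient analysis of Dang and Lan [6] gives residual $\varepsilon$ after

$$O\big(L^2\|x^0-x^*\|^2/\varepsilon^2\big)\tag{1.5}$$

evaluations. On compact sets, Anagnostides, Farina, Sandholm and Zhang [1] used extragradient cuts in the ellipsoid method to obtain a bound polynomial in $n$ and $\log(1/\varepsilon)$; see also [17]. For monotone mappings, the exponent 2 in (1.5) drops to 1 up to logarithms, and no smaller exponent is possible in terms of the Euclidean distance [7]. Convergence under continuity and (1.2) alone was proved for a projection method by Ye and He [19].

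For Euclidean-Lipschitz convex minimization, Bullins, Guzmán, Martínez-Rubio and Molina [5] recently showed that an $\ell_1$ bound on the feasible set improves the rate $k^{-1/2}$ to $k^{-1}$, up to logarithms. Martínez-Rubio and Guzmán [12] and Loginov et al. [10] gave methods based on Steiner points. These papers are the closest to ours, and the idea of exploiting the $\ell_1$ norm is theirs. If the scheme of [12] were fed with extragradient cuts on a known $\ell_1$ ball, it would give the case $p=1$ below with extra logarithms of $n$ and $1/\varepsilon$.

In this paper, we keep the predictor (1.3) and the vector $d^k$ of [4], and we replace the corrector. We prove (1.4) under continuity and (1.2) alone. For $L$-Lipschitz $F$, $L\ge1$, we show that residual $\varepsilon$ is reached after

$$O\Big(1+\log L+n\log\Big(1+\frac1n\sum_{j=1}^n\min\{|u_j|,u_j^2\}\Big)\Big),\qquad u=\frac{L(x^*-x^0)}{\varepsilon},\tag{1.6}$$

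evaluations. The last term is at most $\|u\|_p^p$ for each $p\in[1,2]$. Thus a single run, with no problem parameters, attains (1.5), a bound of order $n\log(1/\varepsilon)$, and the dimension-free bound $L\|x^0-x^*\|_1/\varepsilon$ with no logarithmic factor. For monotone $F$ and known parameters, we lower the exponent in the last bound to $2/3$, up to logarithms. Section 4 gives lower bounds for deterministic methods which show that both exponents are best possible.

## 2. PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, and $w_\pm=\max\{\pm w,0\}$. The letter $C$ denotes absolute constants.

**Definition 2.1.** $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\ge0$. It is *pseudomonotone* if, for all $x,y\ge0$, $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

By continuity, every Minty solution lies in $\Omega^*$. For pseudomonotone $F$, every point of $\Omega^*$ is a Minty solution.

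**Definition 2.2.** For $u\in\mathbb R^n$, let $S(u)=\sum_j\min\{|u_j|,u_j^2\}$ and $\Lambda(u)=n\log(1+S(u)/n)$.

We have $S(au)\le aS(u)$ for $0\le a\le1$. For $a\ge1$, we have $S(au)\le a^2S(u)$ and hence $\Lambda(au)\le a^2\Lambda(u)$. Since $\|u\|^2\le S\max\{1,S\}$ and the logarithm is concave,

$$\|u\|\le1+S,\qquad \log(1+S)\le\Lambda,\qquad \frac{nS}{n+S}\le\Lambda\le S\le\|u\|_p^p\quad(1\le p\le2).\tag{2.1}$$

System (1.3) consists of $n$ scalar equations, each with exactly one positive root, and we assume that they are solved exactly. We put

$$\Delta=\|y-\tilde y\|,\qquad \xi=\beta(F(\tilde y)-F(y)),\qquad d=(1+\mu)(y-\tilde y)+\xi.$$

Part (ii) of the next lemma is the usual LQP estimate; compare [3, 4].

**Lemma 2.1.** *Let $y>0$ and $0<\beta\le1$.*

(i) *$\beta r(y)\le3\Delta$ and $\Delta\le\beta\|F(y)\|$.*

(ii) *If $\|\xi\|\le\Delta/2$, then $\Delta/2\le\|d\|\le5\Delta/2$ and*
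$$\langle d,y-x\rangle\ge\tfrac12\Delta^2+\beta\langle F(\tilde y),\tilde y-x\rangle\qquad\forall x\ge0.\tag{2.2}$$

(iii) *Let $d\ne0$, $w\in\mathbb R^n$ and $\|y-w_+\|\le\zeta$. Put*
$$g=\frac d{\|d\|}+\frac{w-w_+}{\|w-w_+\|},\tag{2.3}$$
*omitting the second term if $w\ge0$. Then $\|g\|\le2$, and $\langle g,w-x\rangle\ge\langle d,y-x\rangle/\|d\|-\zeta$ for all $x\ge0$.*

*Proof.* Write $a=y_j$, $b=\tilde y_j$ and $f=\beta F_j(y)=a-b+\mu a\log(a/b)$.

(i) The terms $a-b$ and $\log(a/b)$ have the same sign, so $|a-b|\le|f|$. If $b\ge a/2$, then $|a\log(a/b)|\le2|a-b|$, so $|f|\le3|a-b|$. If $b<a/2$, then $f>0$ and $a<2|a-b|$. In both cases,
$$3|a-b|\ge|\min\{a,f\}|\ge\beta|\min\{a,F_j(y)\}|.$$

(ii) The bounds on $\|d\|$ follow from the triangle inequality. From $b\log(a/b)\le a-b\le a\log(a/b)$ we get $(b-x_j)a\log(a/b)\le(a-x_j)(a-b)$. Hence (1.3) gives
$$\beta\langle F(\tilde y),\tilde y-x\rangle\le\langle\xi+y-\tilde y,\tilde y-x\rangle+\mu\langle y-\tilde y,y-x\rangle=\langle d,y-x\rangle-\Delta^2-\langle\xi,y-\tilde y\rangle,$$
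and (2.2) follows.

(iii) Since $\langle w-w_+,w_+-x\rangle\ge0$, the second term of (2.3) contributes at least $\|w-w_+\|$ to $\langle g,w-x\rangle$. The first contributes at least $\langle d,y-x\rangle/\|d\|-\|w-w_+\|-\zeta$. ∎

The corrector uses a combination of the logarithmic barrier and Vaidya's volumetric barrier [18], in homogeneous variables as in Nesterov and Vial [15]. Let $N=2n+1$. Consider a finite list of affine functions $\ell$ on $\mathbb R^N$, with gradients $c_\ell$, which contains the $N$ coordinate functions. On the set $\mathcal D$ where all of them are positive, define

$$H(z)=\sum_\ell\frac{c_\ell c_\ell^T}{\ell(z)^2},\qquad \Phi(z)=3\sum_{j=1}^N(z_j-1)-\sum_\ell\log\ell(z)+\log\det H(z).$$

Put $\|v\|_z=(v^TH(z)v)^{1/2}$ and $\|c\|_z^*=(c^TH(z)^{-1}c)^{1/2}$. Then

$$\nabla\Phi(z)=3e-\sum_\ell(1+2\sigma_\ell)\frac{c_\ell}{\ell(z)},\qquad \sigma_\ell=\Big(\frac{\|c_\ell\|_z^*}{\ell(z)}\Big)^2\in[0,1].\tag{2.4}$$

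Let $\omega(s)=s-\log(1+s)$. The following estimates are of a standard type [14, 18].

**Lemma 2.2.** *Let $z\in\mathcal D$ and $s=\|v\|_z$.*

(i) *If $z+v\in\mathcal D$, then $\Phi(z+v)\ge\Phi(z)+\langle\nabla\Phi(z),v\rangle+\omega(s)$.*

(ii) *If $s<1$, then $z+v\in\mathcal D$, $H(z+v)\preceq(1-s)^{-2}H(z)$, and*
$$\Phi(z+v)\le\Phi(z)+\langle\nabla\Phi(z),v\rangle+\frac{7s^2}{2(1-s)^2}.$$

*Proof.* Put $v_\ell=\langle c_\ell,v\rangle/\ell(z)$. Then $\sum v_\ell^2=s^2$ and $\ell(z+v)=(1+v_\ell)\ell(z)$.

(i) By the Cauchy–Binet formula, $\det H$ is a nonnegative combination of products of the log-convex functions $\ell^{-2}$. Hence $\log\det H$ is convex. The first-order remainder of $-\sum\log\ell$ is $\sum\omega(v_\ell)$. This is at least $\omega(s)$, because $\omega(a)/a^2=\int_0^1 t(1+at)^{-1}dt$ decreases on $(-1,\infty)$.

(ii) The first two claims follow from $|v_\ell|\le s$. With primes denoting derivatives along $v$,
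$$\Phi''=\sum v_\ell^2+\operatorname{tr}(H^{-1}H'')-\operatorname{tr}\big((H^{-1}H')^2\big)\le\sum(1+6\sigma_\ell)v_\ell^2.$$
Thus $\nabla^2\Phi\preceq7H$ throughout $\mathcal D$, and Taylor's formula gives the last claim. ∎

**The centering procedure.** Fix $\tau=10^{-4}$, a base point $\bar x\in\mathbb R^n$ and a length $\rho>0$. For $z=(z',z'',t)\in\mathbb R^n\times\mathbb R^n\times(0,\infty)$, let
$$w(z)=\bar x+\rho(z'-z'')/t.$$
Start with the list of coordinate functions and $z^0=e$, so that $\Phi_0(z^0)=0$ and $\nabla\Phi_0(z^0)=0$. At step $i$, the *center* is $w^i=w(z^i)$, and $t_i$ is the last coordinate of $z^i$. On receiving a vector $g^i\ne0$, put
$$a^i=\big(-g^i,\ g^i,\ \langle g^i,w^i-\bar x\rangle/\rho\big),\qquad\text{so that}\qquad\langle a^i,z\rangle=\frac t\rho\langle g^i,w^i-w(z)\rangle.$$
Let $\alpha_i=1/(20\|a^i\|^*_{z^i})$, computed with the current list, and append the functions
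$$\ell_i(z)=1+\alpha_i\langle a^i,z\rangle,\qquad \bar\ell_i(z)=1-\tau+\tau t/t_i.$$
Both equal 1 at $z^i$. The new list defines $\mathcal D_{i+1}$, $H_{i+1}$ and $\Phi_{i+1}$. Starting from $z^i$, repeat
$$z\leftarrow z-\tfrac18H_{i+1}(z)^{-1}\nabla\Phi_{i+1}(z)\tag{2.5}$$
until $\|\nabla\Phi_{i+1}(z)\|_z^*\le\tau$, and call the result $z^{i+1}$.

**Lemma 2.3.** *Iteration (2.5) stays in $\mathcal D_{i+1}$ and stops within 250 steps. Moreover, $\Phi_m\ge5\tau m$ on $\mathcal D_m$ for every $m$.*

*Proof.* Let $z^i+v\in\mathcal D_{i+1}$, and let $s=\|v\|_{z^i}$ for the old list. Then $\ell_i(z^i+v)\le1+s/20$ and $\bar\ell_i(z^i+v)\le1+\tau s$. Lemma 2.2, the stopping rule at $z^i$ and the formula $\det(H+cc^T)=(1+c^TH^{-1}c)\det H$ give
$$\Phi_{i+1}(z^i+v)-\Phi_i(z^i)\ge\omega(s)-0.0502\,s+\log\Big(1+\frac{(1-s)_+^2}{(20+s)^2}\Big).$$
If $s\ge1/8$, then $\omega(s)\ge8\omega(1/8)s>0.057s$, so the right side exceeds $5\tau$. If $s\le1/8$, the logarithm is at least $\log(1+23^{-2})>0.00188$, while
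$$\omega(s)-0.0502s\ge0.0502+\log0.9498>-0.00131.$$
Therefore
$$\inf\Phi_{i+1}\ge\Phi_i(z^i)+5\tau.\tag{2.6}$$

Now use the new list, and put $\Gamma=\Phi_{i+1}(z)-\inf\Phi_{i+1}$ and $\lambda=\|\nabla\Phi_{i+1}(z)\|_z^*$. The inequality $\log\det(I+A)\le\operatorname{tr}A$ for $A\succeq0$ gives $\Phi_{i+1}(z^i)\le\Phi_i(z^i)+20^{-2}+\tau^2$. So $\Gamma<0.003$ initially.

By Lemma 2.2(ii), a step of local length $s\le1/16$ in the direction of (2.5) lowers $\Gamma$ by at least $\lambda s-4s^2$. As long as $\Gamma<0.003$, the choice $s=1/16$ shows that $\lambda\le1/2$. Hence step (2.5), whose length is $\lambda/8$, is feasible and lowers $\Gamma$ by at least $\lambda^2/16$. In particular, $\lambda^2\le16\Gamma$. By Lemma 2.2(i),
$$\Gamma\le\sup_{s\ge0}(\lambda s-\omega(s))=-\lambda-\log(1-\lambda)\le\lambda^2.$$
Each step therefore multiplies $\Gamma$ by at most $15/16$. Since $0.048(15/16)^{250}<\tau^2$, the first claim follows. The second follows from $\Phi_0\ge0$ and (2.6) by induction. ∎

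The next lemma is the source of all our upper bounds.

**Lemma 2.4.** *Suppose that $x\in\mathbb R^n$ and $\delta>0$ satisfy $\delta\le\rho\le5\|x-\bar x\|$, and that*
$$\|g^i\|\le2,\qquad\langle g^i,w^i-x\rangle\ge\delta\qquad(0\le i<m).$$
*Then $m\le C\big(1+\Lambda((x-\bar x)/\delta)\big)$.*

*Proof.* Put $u=(x-\bar x)/\delta$, $S=S(u)$, $\Lambda=\Lambda(u)$, $\theta=n/(n+S)$ and $A=400$. Consider
$$z=\big(e+A\theta u_+,\ e+A\theta u_-,\ A\theta\rho/\delta\big),$$
for which $w(z)=x$. With $b_i=\langle g^i,w^i-x\rangle/\delta\ge1$, we have $\ell_i(z)=1+\alpha_iA\theta b_i$ and $\bar\ell_i(z)\ge1-\tau$. Thus $z\in\mathcal D_m$.

Let $E_j$ be the sum of $c_{\ell,j}^2/\ell(z)^2$ over the $2m$ appended functions. Lemma 2.3 and Hadamard's inequality $\det H\le\prod_jH_{jj}$ give
$$5\tau m\le\Phi_m(z)\le2\tau m+\sum_{j=1}^N\big[3\omega(z_j-1)+\log(1+z_j^2E_j)\big].\tag{2.7}$$

For $j\le2n$, put $s=z_j-1\ge0$. Then
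$$1+z_j^2E_j\le(1+s^2)(1+2E_j),\qquad 3\omega(s)+\log(1+s^2)\le4\min\{s,s^2\}.$$
Also $\sum_{j\le2n}E_j\le8m/(A\theta)^2$. By concavity and (2.1), the first $2n$ terms of the sum in (2.7) total at most
$$4S(A\theta u)+2n\log\Big(1+\frac{8m}{nA^2\theta^2}\Big)\le4A^2\theta S+4n\log\frac1\theta+\frac{16m}{A^2}\le(4A^2+4)\Lambda+\tau m.$$

For $j=N$, we have $\theta\le z_N\le5A\theta(1+S)\le5A(1+\Lambda)$, so $\omega(z_N-1)\le C(1+\Lambda)$. Each $\bar\ell_i$ contributes at most 1 to $z_N^2E_N$. Each $\ell_i$ contributes
$$\Big(\frac{\alpha_iA\theta(b_i+\langle g^i,u\rangle)}{1+\alpha_iA\theta b_i}\Big)^2\le(1+2\|u\|)^2\le9(1+S)^2.$$
Hence $\log(1+z_N^2E_N)\le\log(1+10m)+2\Lambda$.

Now (2.7) yields $2\tau m\le C(1+\Lambda)+\log(1+10m)$. Since $\log(1+10m)\le\tau m+C$, the lemma follows. ∎

**Lemma 2.5.** *If some $x$ satisfies $\langle g^i,w^i-x\rangle\ge0$ for all $i$, then the centers are bounded.*

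*Proof.* Fix $m$, and put $v_\ell=\langle c_\ell,v\rangle/\ell(z^m)$ for $v\in\mathbb R^N$. By (2.4) and the stopping rule,
$$\Big|3\langle e,v\rangle-\sum_\ell(1+2\sigma_\ell)v_\ell\Big|\le\tau\sum_\ell|v_\ell|.$$

First take $v=z^m$. Every $\ell$ has $\ell(0)\ge0$, so $v_\ell\le1$. Hence $3\|z^m\|_1\le(3+\tau)(N+2m)$, and so $\|z^m\|_1\le2N(m+1)$.

Next take $v=((x-\bar x)_+,(x-\bar x)_-,\rho)$. Then $\langle a^i,v\rangle=\langle g^i,w^i-x\rangle$, so all $v_\ell\ge0$ and $\sum v_\ell\le4\langle e,v\rangle$. Put $B=4\langle e,v\rangle/\rho$, which does not depend on $m$. The last coordinate function gives $1/t_m\le B$, and the functions $\bar\ell_i$ give
$$B\ge\sum_{i<m}\frac{\tau}{(1-\tau)t_i+\tau t_m}\ge\sum_{i<m}\frac\tau{2N(i+1)+t_m}\ge\frac\tau{2N}\log\frac{2N(m+1)}{2N+t_m}.$$
Therefore $\|z^m\|_1\le2N(m+1)\le\exp(2NB/\tau)(2NB+1)\,t_m$, which bounds $w^m$. ∎

## 3. THE ITERATIVE METHOD AND CONVERGENCE RESULTS

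Fix $\mu\in(0,1)$ and a point $x^0>0$ that is not a solution. Starting from $\beta=1$, halve $\beta$ until the predictor at $y=x^0$ satisfies $\|\xi\|\le\Delta/2$. This search ends, since $\|\xi\|=o(\beta)$ and $\Delta\ge\beta r(x^0)/3$ by Lemma 2.1(i). Start the centering procedure with $\bar x=x^0$ and $\rho=\Delta$. For $k=1,2,\dots$, perform the following steps.

**Prediction step:** Let $w$ be the current center, and put
$$\zeta_k=2^{-k}\rho,\qquad y^k=w_++\zeta_ke/\sqrt n.$$
Solve (1.3) at $y^k$ to obtain $\tilde y^k$, $\Delta_k$, $\xi^k$ and $d^k$. Set $x^k=y^k$ if $r(y^k)<r(x^{k-1})$, and $x^k=x^{k-1}$ otherwise.

**Correction step:** If $\|\xi^k\|>\Delta_k/2$, halve $\beta$. If $\|\xi^k\|\le\Delta_k/2$ and $\Delta_k\ge10\zeta_k$, make a *cut*: pass the vector (2.3) to the centering procedure. In the remaining case the step is *idle*.

**Remark 3.1.** An iteration uses two values of $F$, both at positive points, and at most 250 steps (2.5), which do not involve $F$. These steps require linear algebra with matrices of order $2n+1$, so an iteration costs more arithmetic than one of [4].

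**Lemma 3.1.** *Let $x^*$ be a Minty solution. Then $\rho\le5\|x^0-x^*\|$, and a cut made at iteration $k$ satisfies $\langle g,w-x^*\rangle\ge\Delta_k/10>0$. In particular, $g\neq0$ and the method is well defined.*

*Proof.* If $\Delta>0$ and $\|\xi\|\le\Delta/2$, then (1.2) and Lemma 2.1(ii) give $\langle d,y-x^*\rangle/\|d\|\ge\Delta/5$. At $y=x^0$ this proves the first claim. The second follows from Lemma 2.1(iii). ∎

**Theorem 3.1.** *Let $F$ be continuous with a Minty solution $x^*$. Let $\varepsilon>0$ and $L\ge1$, and suppose that*
$$\|F(y)-F(\tilde y)\|\le L\|y-\tilde y\|+\varepsilon/12\tag{3.1}$$
*for all pairs $(y,\tilde y)$ generated by the method. Then, with an absolute constant $C_0$,*
$$r(x^k)\le\varepsilon\qquad\text{whenever}\qquad k\ge C_0\Big(1+\log L+\Lambda\Big(\frac{L(x^*-x^0)}\varepsilon\Big)\Big).\tag{3.2}$$
*If $r(x^0)>\varepsilon$, the initial search uses at most $2+\log_2(8L)$ values of $F$.*

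*Proof.* Consider a prediction at a point $y$ with $r(y)>\varepsilon$. By Lemma 2.1(i), $\Delta>\beta\varepsilon/3$. If $\beta$ is halved after this prediction, then
$$\Delta/2<\|\xi\|\le\beta L\Delta+\beta\varepsilon/12<\beta L\Delta+\Delta/4,$$
so $\beta>1/(4L)$ before the halving. Thus, as long as all residuals exceed $\varepsilon$, we have $\beta>1/(8L)$ and there are at most $\log_2(8L)$ halvings. This proves the last claim.

Now suppose $r(x^k)>\varepsilon$. Then the residuals at $x^0,y^1,\dots,y^k$ all exceed $\varepsilon$. Put $\delta=\varepsilon/(240L)$ and $u=(x^*-x^0)/\delta$. The numbers $\rho,\Delta_1,\dots,\Delta_k$ all exceed $10\delta$.

If iteration $i\le k$ is idle, then $\Delta_i<10\cdot2^{-i}\rho$, so
$$2^i<\rho/\delta\le5\|u\|\le5(1+S(u)).$$
By (2.1), there are at most $3+2\Lambda(u)$ idle iterations. By Lemmas 3.1 and 2.4, there are at most $C(1+\Lambda(u))$ cuts.

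Adding the three counts gives $k\le C(1+\log L+\Lambda(u))$. Since $\Lambda(u)\le240^2\Lambda(L(x^*-x^0)/\varepsilon)$, we obtain (3.2). ∎

We can now state the main result.

**Theorem 3.2.** *Let $F$ be continuous with a Minty solution $x^*$. This holds, in particular, if $F$ is continuous and pseudomonotone and $x^*\in\Omega^*$.*

(i) *The sequence $\{x^k\}$ is bounded, $r(x^k)\to0$, and $\operatorname{dist}(x^k,\Omega^*)\to0$.*

(ii) *If $F$ is Lipschitz with constant $L\ge1$, then for all $k\ge2C_0(1+\log L)$ and all $p\in[1,2]$,*
$$r(x^k)\le\frac{L\|x^0-x^*\|_p}{\big[n\big(\exp(k/(2C_0n))-1\big)\big]^{1/p}}\le L\|x^0-x^*\|_p\Big(\frac{2C_0}k\Big)^{1/p}.\tag{3.3}$$

*Proof.* (i) By Lemmas 3.1 and 2.5, the centers are bounded. Hence so are the points $y^k$ and $x^k$ and, by Lemma 2.1(i), the predictors. On a compact subset of $\mathbb R^n_+$ containing all these points, $F$ is bounded and uniformly continuous. So, for each $\varepsilon>0$, inequality (3.1) holds with some $L\ge1$. Theorem 3.1 gives $r(x^k)\to0$. Every cluster point of the bounded sequence $\{x^k\}$ therefore lies in $\Omega^*$.

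(ii) Let $\varepsilon$ be the middle expression in (3.3). By (2.1), $\Lambda(L(x^*-x^0)/\varepsilon)\le k/(2C_0)$, so (3.2) applies. The second inequality follows from $\exp(s)-1\ge s$. ∎

**Remark 3.2.** The case $p=1$ improves on the order of (1.5) once $k$ exceeds $\|x^0-x^*\|_1^2/\|x^0-x^*\|^2$, however large $n$ is. The point $x^0$ may be arbitrarily close to the origin, and $\|x^*\|_1$ is often controlled by the data. For example, if $y\ge0$ and $F(y)\ge ae$ with $a>0$, then (1.2) gives $\|x^*\|_1\le y^TF(y)/a$. For monotone problems this bound is due to Mangasarian and McLinden [11].

For monotone mappings, a smaller exponent can be reached. We add a logarithmic term to $F$ and restart the centering procedure in stages, as in the level methods of [9, 12].

**The restarted method.** Let $L\ge1$, $R$ and $\varepsilon$ be given, with $K=LR/\varepsilon\ge2$. Put
$$R'=R\log(1+K),\qquad M=(LR'/\varepsilon)^{1/3},\qquad b=\frac{\varepsilon M}L,\qquad\kappa=\frac\varepsilon{3M},$$
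$$h(x)=\kappa\sum_j\int_0^{|x_j-x_j^0|}\log(1+s/b)\,ds,\qquad X=\{x\ge0:h(x)\le\kappa R'\}.$$
Then $M\ge1$, $R'=bM^2$, and $X$ is compact and convex. All predictions are made for the mapping $G=F+\nabla h$ with $\beta=1/(4L)$, the first one at $x^0$. We maintain the convex function
$$f(x)=h(x)+\max_{\tilde y}\{\langle F(\tilde y),x-\tilde y\rangle-h(\tilde y)\},$$
where $\tilde y$ runs over all predictors computed so far. Minimizing $f$ over $X$ needs no further values of $F$, and we assume that it is done exactly. A stage consists of two steps.

1. Let $\bar x$ minimize $f$ over $X$, and put $\gamma=-f(\bar x)$. If $\gamma\le\gamma_*:=\kappa\varepsilon^2/(512L^2R')$, return $\bar x$. Otherwise put $\delta=\sqrt{\beta\gamma}/5$, and restart the centering procedure with base point $\bar x$ and $\rho=\delta$.
2. At the current center $w$, predict at $y=w_++\delta e/\sqrt n$ and update $f$. If $\min_Xf>-\gamma/2$, begin a new stage. Otherwise pass (2.3) to the centering procedure and repeat this step.

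**Theorem 3.3.** *Let $F$ be monotone and Lipschitz with constant $L\ge1$. Suppose that some $x^*\in\Omega^*$ satisfies $\|x^0-x^*\|_1\le R$, and that $K=LR/\varepsilon\ge2$. Then the restarted method returns $\bar x\ge0$ with $r(\bar x)\le\varepsilon$ after at most $CK^{2/3}(\log K)^{5/3}$ evaluations of $F$.*

*Proof.* The Hessian of $h$ is diagonal, with entries $\kappa/(b+|x_j-x^0_j|)\le L$. Thus $G$ is monotone and $2L$-Lipschitz, and every prediction satisfies $\|\xi\|\le\Delta/2$.

*Step 1: the geometry of $X$.* Let $D_h(x,x')=h(x)-h(x')-\langle\nabla h(x'),x-x'\rangle$. For $x,x'\in X$, put $u=x-x'$ and $s_j=\max\{|x_j-x_j^0|,|x'_j-x^0_j|\}$. Taylor's formula gives
$$\sum_j\frac{u_j^2}{b+s_j}\le\frac2\kappa D_h(x,x'),\qquad\sum_j\frac{(x_j-x_j^0)^2}{b+|x_j-x_j^0|}\le\frac2\kappa h(x)\le2R'.\tag{3.4}$$
Hence $\sum_js_j^2/(b+s_j)\le4R'$. For $J=\{j:s_j>b\}$, it follows that $\sum_{j\in J}(b+s_j)\le16R'$. If $D_h(x,x')\le\gamma$, then (3.4) and the Cauchy–Schwarz inequality yield
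$$\sum_{j\notin J}u_j^2\le\frac{4b\gamma}\kappa,\qquad\Big(\sum_{j\in J}|u_j|\Big)^2\le\frac{32R'\gamma}\kappa,\qquad\|u\|^2\le\frac{32R'\gamma}\kappa.\tag{3.5}$$
Taking $x'=x^0$ and $\gamma=\kappa R'$ shows that $\|x-x^0\|^2\le32R'^2$ on $X$.

*Step 2: the regularized solution.* Since $R/b\le K$, we have $h(x^*)\le\kappa R\log(1+K)$, so $x^*\in X$. By Brouwer's theorem, the variational inequality for $G$ on the compact convex set $\{x\ge0:h(x)\le\kappa R'+1\}$ has a solution $\hat x$. By (1.2) and convexity,
$$0\ge\langle G(\hat x),\hat x-x^*\rangle\ge h(\hat x)-h(x^*).$$
So $\hat x\in X$, the added constraint is inactive, and $\hat x$ solves the NCP for $G$. Using $\log^2(1+s)\le s^2/(1+s)$ and (3.4), we get
$$r(\hat x)^2\le\|\nabla h(\hat x)\|^2\le2\kappa^2R'/b<\varepsilon^2/4.\tag{3.6}$$
For every $\tilde y\ge0$, monotonicity gives
$$\langle F(\tilde y),\tilde y-\hat x\rangle\ge\langle F(\hat x),\tilde y-\hat x\rangle\ge-\langle\nabla h(\hat x),\tilde y-\hat x\rangle\ge h(\hat x)-h(\tilde y).$$
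Thus $f(\hat x)\le0$ at all times, and $\gamma\ge0$.

*Step 3: the length of a stage.* Since $f-h$ is convex, at the start of a stage we have
$$f(x)\ge-\gamma+D_h(x,\bar x)\qquad\forall x\in X.\tag{3.7}$$
This remains true during the stage, because $f$ only increases. By convexity of $h$, every predictor satisfies
$$f(x)\ge\langle G(\tilde y),x-\tilde y\rangle.\tag{3.8}$$

Suppose that the stage has not ended after $m\ge1$ predictions. Then some $x\in X$ has $f(x)\le-\gamma/2$. By (3.8) and (2.2), each of these predictions satisfies
$$\langle d,y-x\rangle\ge\tfrac12(\Delta^2+\beta\gamma)\ge\Delta\sqrt{\beta\gamma}\ge2\delta\|d\|,$$
and the first inequality shows that $d\neq0$. By Lemma 2.1(iii), each cut satisfies $\langle g,w-x\rangle\ge\delta$. The first center is $\bar x$, so $\rho=\delta\le2\|x-\bar x\|$.

By (3.7), $D_h(x,\bar x)\le\gamma$. Since $\delta^2=\gamma/(100L)$, inequality (3.5) gives
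$$S\Big(\frac{x-\bar x}\delta\Big)\le\frac{400bL}\kappa+\Big(\frac{3200LR'}\kappa\Big)^{1/2}\le1300M^2.$$
Lemma 2.4 now shows that $m\le CM^2$.

*Step 4: the number of stages.* The point $\hat x$ is a Minty solution for $G$. As in Lemma 3.1, the first prediction therefore has $\Delta\le5\|x^0-\hat x\|$. By (3.8), (2.2) and Step 1,
$$f(x)\ge-\|d\|\,\|x-x^0\|/\beta\ge-1600LR'^2\qquad(x\in X).$$
Hence $\gamma/\gamma_*\le CM^{10}$ initially. Each stage at least halves $\gamma$, so there are at most $C\log K$ stages. The total number of evaluations is at most $CM^2\log K$, as claimed.

At termination, (3.7) and $f(\hat x)\le0$ give $D_h(\hat x,\bar x)\le\gamma_*$. By (3.5), $\|\hat x-\bar x\|\le\varepsilon/(4L)$. Since $r$ is $2L$-Lipschitz, (3.6) yields $r(\bar x)\le\varepsilon$. ∎

## 4. WORST-CASE EXAMPLES

We test the sharpness of these bounds by resisting-oracle arguments in the manner of [13]. A deterministic method chooses points of $\mathbb R^n_+$ from the values of $F$ it has seen. Its output is counted as one of these points.

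**Theorem 4.1.** *Let $L\ge1$, $\varepsilon>0$, $K\ge64$ and $x^0\ge2\varepsilon e$. For every deterministic method, there is an $L$-Lipschitz mapping with a Minty solution $x^*$ such that $L\|x^0-x^*\|_1/\varepsilon\le K$ and the residual exceeds $\varepsilon$ at each of the first $T$ points. One can have any one of the following:*

(i) *$T\ge\frac n{128}\log(1+K/n)$;*

(ii) *$F$ pseudomonotone and $T\ge\frac n{128}\log(1+K'/n)$, provided that $K'=K/(2+\log\min\{n,K\})\ge64$;*

(iii) *$F$ monotone and $T=\lfloor(K/3)^{2/3}\rfloor$, provided that $n\ge2T$ and $x^0\ge10LT^2\varepsilon e$.*

Parts (i) and (ii) use mappings $V:\mathbb R^m\to\mathbb R^m$ with a threshold $a\ge1$ and the following two properties.

**(A)** $V$ is 4-Lipschitz, $|V_j|\le1$, and $V_j(u)$ is zero or has the sign of $u_j$.

**(B)** If $|u_j|\ge a$, then $\|V(u)\|>1/2$, and $V(u)$ is determined by $u_1,\dots,u_{j-1}$ and the sign of $u_j$.

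Let $\chi(s)=\max\{-1,\min\{1,s\}\}$ and $\chi_j=\chi(u_j)$.

**Example 4.1.** Let $a=1$ and $V_j(u)=\chi_j\big(1-\sum_{i<j}\chi_i^2\big)_+$.

Let $J$ be the last index with $\sum_{i<J}\chi_i^2<1$. Almost everywhere on $[-1,1]^m$, the Jacobian with respect to $(\chi_j)$ has diagonal entries in $[0,1]$, and its other nonzero entries are $-2\chi_i\chi_j$ with $i<j\le J$. Since $\sum_{j\le J}\chi_j^2\le2$, its norm is at most $1+2\sqrt2$. This gives (A).

If $|u_j|\ge1$, then $V_i=0$ for $i>j$. Moreover, $\|V\|^2$ is a left Riemann sum of the nonincreasing function $(1-s)_+^2$ over an interval containing $[0,1]$, so it is at least $1/3$. This gives (B).

**Example 4.2.** Let $a=2+\log m$ and $\phi(s)=\frac1{4m}\exp\int_0^s\chi$. Then $\phi$ is positive and convex, and $\phi'=\chi\phi$. Also $\phi\le1/(2m)$ on $[-1,1]$, and $\phi(s)>1$ for $|s|\ge a$. Put
$$\pi_j=\min\Big\{\phi(u_j),\Big(1-\sum_{i<j}\phi(u_i)\Big)_+\Big\},\qquad V_j(u)=\frac{\chi_j\pi_j}{\|\pi\|}.$$

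Almost everywhere, no partial sum of the $\phi(u_i)$ equals 1. Let $J$ be the first index at which the partial sum exceeds 1, or $m+1$ if there is none. The derivatives in a direction $v$ are $\pi_j'=\chi_j\pi_jv_j$ for $j<J$, $\pi_J'=-\sum_{j<J}\pi'_j$ if $J\le m$, and zero for $j>J$. Hence $\|\pi'\|\le\sqrt2\|\pi\|\|v\|$. So the locally Lipschitz mapping $V$ is $(1+\sqrt2)$-Lipschitz, and (A) holds.

If $|u_j|\ge a$, then $\pi$ depends only on $u_1,\dots,u_{j-1}$, vanishes after index $j$, and has sum 1. Thus $\|\pi\|^2\ge1/m$, while the indices with $|u_i|<1$ contribute at most $1/(4m)$ to $\|\pi\|^2$. Hence $\|V\|^2\ge3/4$, and (B) holds.

This mapping is pseudomonotone. To see this, let $\alpha(u)=(\pi_j/\phi(u_j))_j$. These vectors have the form $(1,\dots,1,s,0,\dots,0)$ with $0\le s\le1$, so any two of them are comparable. Put $\Psi_u(v)=\sum_j\alpha_j(u)\phi(v_j)$. This function is convex, and $V(u)$ is a positive multiple of $\nabla\Psi_u(u)$. Also $\Psi_u(u)\le1$, with equality if $\alpha(u)\ne e$.

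Suppose that $\langle V(u),v-u\rangle\ge0$, so that $\Psi_u(v)\ge\Psi_u(u)$. There are three cases.

- If $\alpha(v)=\alpha(u)$, then $\Psi_v(v)\ge\Psi_v(u)$.
- If $\alpha(v)\le\alpha(u)$ and they differ, then $\Psi_v(v)=1\ge\Psi_u(u)\ge\Psi_v(u)$.
- If $\alpha(v)\ge\alpha(u)$ and they differ, then $\Psi_v(v)>\Psi_u(v)\ge\Psi_u(u)=1$, which is impossible.

Thus $\Psi_v(v)\ge\Psi_v(u)$, and convexity gives $\langle V(v),v-u\rangle\ge0$.

*Proof of Theorem 4.1.* For (i), use Example 4.1 and put $K'=K$. For (ii), use Example 4.2. Let
$$m=\min\{n,\lfloor K'/64\rfloor\},\qquad B=\lfloor\log_2(K'/(32m))\rfloor\ge1,\qquad\delta=8\varepsilon/L.$$
Define $F(x)=2\varepsilon V((x-x^*)/\delta)$ in the first $m$ coordinates. For $j>m$, put $F_j=0$ and $x_j^*=x^0_j$. For $j\le m$, the candidates for $x^*_j$ are $x_j^0+2a\delta i$ with $1\le i<2^{B+1}$. For every choice,
$$L\|x^0-x^*\|_1/\varepsilon\le32am2^B\le aK'\le K.$$
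By (A), $F$ is $L$-Lipschitz and $x^*$ is a Minty solution. If $F_j(x)>0$, then $x_j>x_j^*\ge2\varepsilon\ge F_j(x)$. Hence $r(x)=\|F(x)\|$ on $\mathbb R^n_+$.

We fix $x_1^*,\dots,x^*_m$ in this order, spending $B$ evaluations on each. While coordinate $j$ is treated, at most one candidate is at distance less than $a\delta$ from the $j$th coordinate of the chosen point. Discard it, and keep the candidates on the side that has more of them. By (B), the value of $F$ is the same for all remaining choices of $x^*$, and its norm exceeds $\varepsilon$. After $i\le B$ such evaluations, at least $2^{B+1-i}-1$ candidates remain. So we may take $T=mB$.

If $m<n$, then $T\ge K'/128$. If $m=n$, then $\log(1+K'/n)\le B+7\le8B$. This proves (i) and (ii).

For (iii), we use the classical signed shift; compare [16]. When the method chooses its $i$th point $y^i$, $i\le T$, pick a unit vector $v_i$ supported on the first $2T$ coordinates and orthogonal to $v_1,\dots,v_{i-1}$ and to $y^1-x^0,\dots,y^i-x^0$. Let $Qv_i=v_{i+1}$ for $i<T$, let $Qv_T=-v_1$, and let $Q=0$ on the orthogonal complement of these vectors. With $s=2\varepsilon\sqrt T/L$, put
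$$x^*=x^0+s\sum_{i\le T}v_i,\qquad F(x)=\frac L2(I-Q)(x-x^*)=\frac L2(I-Q)(x-x^0)-Lsv_1.$$
Then $x^*\ge0$ and $L\|x^0-x^*\|_1/\varepsilon\le2\sqrt2\,T^{3/2}\le K$. The matrix $Q$ is normal, and its nonzero eigenvalues are the $T$th roots of $-1$. So $F$ is $L$-Lipschitz and strongly monotone with modulus $L/(2T^2)$.

The value $F(y^i)$ depends only on $v_1,\dots,v_i$, so the answers are consistent. Moreover $\langle F(y^i),\sum_lv_l\rangle=-Ls$, whence $\|F(y^i)\|\ge2\varepsilon$.

Suppose that $q=\min\{y,F(y)\}$ has norm at most $\varepsilon$ for some $y=y^i$. The vectors $y-q$ and $F(y)-q$ are nonnegative and orthogonal, so $\langle F(y)-q,y-q-x^*\rangle\le0$. Hence
$$\frac L{2T^2}\|y-x^*\|^2\le\langle F(y),y-x^*\rangle\le2L\varepsilon\|y-x^*\|,$$
and so $\|y-x^*\|\le4T^2\varepsilon$. Since $\|x^*-x^0\|\le2T\varepsilon$, we get $y_j\ge4LT^2\varepsilon\ge F_j(y)$ for all $j$. Then $q=F(y)$, a contradiction. ∎

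## 5. THE CONCLUSION

With a barrier corrector in place of the projection, the LQP method retains the conclusion (1.4) of [4] under continuity and the Minty condition alone. For Lipschitz mappings it also satisfies (3.3). In terms of the $\ell_1$ distance, in the ranges of Theorem 4.1 and apart from the term $\log L$, no deterministic method improves on its evaluation bound by more than a constant factor under the Minty condition, or by more than a factor of order $\log K$ for pseudomonotone mappings. For monotone Lipschitz mappings with known parameters, the optimal dimension-free exponent is $2/3$.

These are worst-case statements about evaluations of $F$. The absolute constants in the proofs are very large, and we have made no numerical tests.

## REFERENCES

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

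[2] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic-quadratic proximal method for variational inequalities, *Comput. Optim. Appl.* 12 (1999), 31-40.

[3] A. Bnouhachem, An LQP method for pseudomonotone variational inequalities, *J. Global Optim.* 36 (2006), 351-363.

[4] A. Bnouhachem, X. Qin, An improvement LQP method for nonlinear complementarity problems, 2020.

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina, The first-order oracle complexity of Lipschitz convex optimization in nondual settings, arXiv:2609.20687.

[6] C. D. Dang, G. Lan, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, *Comput. Optim. Appl.* 60 (2015), 277-310.

[7] J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, arXiv:2002.08872.

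[8] B. S. He, L. Z. Liao, X. M. Yuan, A LQP based interior prediction-correction method for nonlinear complementarity problems, *J. Comput. Math.* 24 (2006), 33-44.

[9] C. Lemaréchal, A. Nemirovskii, Yu. Nesterov, New variants of bundle methods, *Math. Program.* 69 (1995), 111-147.

[10] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh, The complexity of convex optimization with mismatched geometry, arXiv:2609.32910.

[11] O. L. Mangasarian, L. McLinden, Simple bounds for solutions of monotone complementarity problems and convex programs, *Math. Program.* 32 (1985), 32-40.

[12] D. Martínez-Rubio, C. Guzmán, Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates, arXiv:2609.20701.

[13] A. S. Nemirovski, D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[14] Yu. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

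[15] Yu. Nesterov, J.-P. Vial, Homogeneous analytic center cutting plane methods for convex problems and variational inequalities, *SIAM J. Optim.* 9 (1999), 707-728.

[16] J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, *Proceedings of the International Conference on Machine Learning*, 2022.

[17] A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

[18] P. M. Vaidya, A new algorithm for minimizing convex functions over convex sets, *Math. Program.* 73 (1996), 291-341.

[19] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, *Comput. Optim. Appl.* 60 (2015), 141-150.
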